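\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cte}{\mathrm{cte}}

\title{Exact Current Sharing in Strictly Feasible DC Microgrids with Nested Nonlinear Control: The Finite Communication Scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested controllers for DC microgrids contain the converter voltages by saturation and pursue proportional current sharing by communication. Their existing stability certificates assume a permanent, undelayed exchange of real-valued signals. This paper shows that a \emph{finite number of bits} is enough for exact sharing, and determines the order of that number. We consider RLC networks with ZI-loads and a positive conductance at every bus. Let $\sigma$ be half the length of the interval of per-unit currents that can be shared exactly within the voltage band. We keep the saturated inner loop, without permanent leakage, and replace the outer loop by a one-bit search on a spanning tree that uses no circuit data. Suppose that the loads are constant and $\sigma>0$. Then, for all positive inner-loop gains, all initial electrical states and arbitrary finite delays, communication stops after $O(\log(1/\sigma))$ bits per link, plus a term logarithmic in the network size and the initial error. The currents then converge exponentially to \emph{exact} proportional sharing, at a rate determined by local parameter bounds. If a margin $\sigma$ is preserved, a load step of size $\eta$ adds $O(\log(1+\eta/\sigma))$ bits to the bound. Conversely, every deterministic controller on a communication tree needs this order of bits in the worst case. The lower bound holds for electrically separated buses with exact sensors, and for weakly connected buses with arbitrarily small sensor errors.
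\end{abstract}

\paragraph{Highlights}
\begin{itemize}
\item Voltage containment and exact current sharing with finitely many messages, for strictly feasible constant ZI-loads.
\item No permanent leakage, inner-loop gain condition, circuit data or delay bound.
\item A bit budget for time-varying loads that remain strictly feasible.
\item A worst-case lower bound of the same order for deterministic controllers under unbounded delays.
\end{itemize}

\noindent\textbf{Keywords:} DC microgrids; nested nonlinear control; voltage containment; current sharing; communication complexity; communication delays.

\section{Introduction}
DC microgrids (MGs) connect converter-interfaced distributed generators (DGs) to loads over a local network. Their controllers have two tasks. Every converter voltage must stay within its limits, and the DGs should carry the load in proportion to their ratings. The first task is local. The second requires agreement on a common per-unit current, which is normally reached over a communication network. The demands placed on this network affect the cost, the reliability and the geographical extent of the MG. It is therefore natural to ask how much communication the two tasks actually require.

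\subsection{Literature Review and Research Gap}
Consensus-based controllers can combine current sharing with regulation of an average voltage \cite{Cucuzzella,Nahata}, but an average does not constrain the individual voltages. Abdolmaleki and Bergna-Diaz \cite{Abdolmaleki} addressed this with a \emph{nested} structure, in which a saturated integrator tracks a per-unit current set-point supplied by a consensus loop.

Skaga, Sadabadi and Bergna-Diaz have given three large-signal certificates for variants of this structure. The first \cite{Fast}, which is our starting point, needs an outer loop that is faster than the rest of the system, together with a sufficiently large \emph{permanent} leakage. The leakage biases the current sharing, and the speed requirement leads the authors to propose a megabit-per-second bus. Their simulations show a limit cycle under a delay of $2$\,ms, and they leave time-varying delays and packet drops open. The second certificate \cite{Slow} assumes a slow outer loop, and the third \cite{Third} a slow integrator. Both impose further conditions on the tuning. In all three, real-valued states are exchanged continuously and without delay.

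Limited communication has been studied in neighboring settings. Wave variables protect consensus-based optimization against constant delays \cite{Hatanaka}. Voltage control \cite{Magnusson} and distributed optimization \cite{Michelusi} are possible with a few bits per iteration, but the iteration must continue for the error to vanish. Protocols that stop transmitting exist for quantized averaging of static data \cite{Rikos}. Logarithmic communication bounds are known for approximate convex optimization \cite{TsitsiklisLuo} and for online tracking of a directly observed signal \cite{YiZhang}. None of these results covers an exact control objective in an unknown dynamical network, where an agent cannot tell a transient from a wrong set-point. To our knowledge, it has not been shown that exact sharing with voltage containment is possible with finite total communication, and the amount required has not been determined.

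\subsection{Contribution}
Our results are expressed through one property of the network and its loads.

\begin{Remark}\emph{(Sharing Margin)}
A number $\ell$ is \textbf{feasible} if some steady state has all converter voltages in the operating band and all per-unit currents equal to $\ell$. The feasible numbers form an interval, possibly empty. The \textbf{sharing margin} $\sigma$ is half its length, with $\sigma=0$ for the empty interval. The load is \textbf{strictly feasible} if $\sigma>0$.
\end{Remark}

The key observation is that the DGs need not compute an average. It is enough that they hold the \emph{same} number from the feasible interval, because their integrators then remove the sharing error without further messages. Moreover, the \emph{non-permanent} leakage of the nested controller tells a DG in which direction an infeasible set-point must move. For ZI-loads with a positive conductance at every bus, we prove the following.
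\begin{enumerate}
\item[(i)] For a strictly feasible constant load, a one-bit outer loop falls silent in finite time, and the MG converges exponentially to exact sharing. This holds for all positive inner-loop gains and arbitrary finite delays (Theorem~\ref{thm:conv}).
\item[(ii)] If the margin stays above $\sigma$, the number of bits per link is logarithmic in $1/\sigma$ and in each load step measured in units of $\sigma$. It is at most linear in the continuous load variation (Theorem~\ref{thm:bits}).
\item[(iii)] On a worst-case family of MGs, with open or weak lines, no deterministic controller improves on these logarithmic orders (Theorem~\ref{thm:lower}).
\end{enumerate}
The required communication is thus governed by the margin and by changes of the load. No minimum bit rate is needed for convergence.

Several ingredients are borrowed. The step rule is that of adaptive delta modulation \cite{Jayant}, also used in Rprop \cite{Rprop}. The handshake is a tree synchronizer \cite{Awerbuch}. Waiting increasingly long for an unknown plant is a familiar device of switching adaptive control \cite{MillerDavison}. The lower bound is a fooling-set argument \cite{KN}, adapted here to controllers with clocks.

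Section~\ref{sec:model} describes the MG and the controller. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:case} works through an example, and Section~\ref{sec:conc} discusses limitations.

\section{System Modeling and Control Framework}\label{sec:model}
We write $|\cdot|$ for the Euclidean norm and $\one$ for a vector of ones. Inequalities between vectors or matrices are entrywise, and scalar functions act entrywise. A bar denotes an equilibrium value and a tilde the deviation from it. The projection onto $[a,b]$ is $\mathrm{sat}_{[a,b]}$.

\subsection{Dynamical Model of Microgrids}
We use the electrical model of \cite{Fast}, with $n\ge2$ DGs:
\begin{equation}\label{eq:plant}
\begin{aligned}
L^\cG\dot I^\cG&=u-\beta^\cG V-R^\cG I^\cG,\\
L^\cE\dot I^\cE&=-\beta^\cE V-R^\cE I^\cE,\\
C\dot V&=\beta^{\cE\top}I^\cE+\beta^{\cG\top}I^\cG-G^\cte V-I^\cte .
\end{aligned}
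\end{equation}
Here $u$ and $I^\cG$ are the converter voltages and currents, $I^\cE$ the line currents, and $V$ the bus voltages. Each row of $\beta^\cG$ has a single nonzero entry $1$. Each row of $\beta^\cE$ has two nonzero entries, $1$ and $-1$. The inductance, resistance and capacitance matrices are diagonal with positive diagonal entries. The electrical graph is arbitrary.

\begin{assumption}\emph{(Loads)}\label{as:load}
The vector $p(t)$ collects $I^\cte$ and the diagonal of the diagonal matrix $G^\cte$. It is right-continuous and piecewise continuously differentiable. It takes values in a compact box $\cP$ on which all conductances are positive.
\end{assumption}

\subsection{Nested Control Framework}
Let $\Lambda=\mathrm{diag}(1/I_i^{\mathrm{rated}})$ and $0<V_{\min}<V_{\max}$. The objectives are voltage containment and exact proportional sharing:
\begin{equation}\label{eq:obj}
V_{\min}\le u_i(t)\le V_{\max}\quad(t\ge0),\qquad
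\lim_{t\to\infty}\big(\Lambda_iI_i^\cG-\Lambda_jI_j^\cG\big)=0
\end{equation}
for all DGs $i,j$. The inner loop tracks a per-unit set-point $\lambda_i$, which the outer loop selects.

\subsection{Primary Inner-Loop Controller}
For arbitrary positive diagonal gains $\tau$ and $\cK$, the inner loop is
\begin{equation}\label{eq:inner}
u=\omega(v),\qquad \tau\dot v=-\Gamma(v)+\cK(\lambda-\Lambda I^\cG).
\end{equation}

\begin{assumption}\emph{(Saturation and Non-Permanent Leakage)}\label{as:inner}
There are $v_-<v_+$ and $0<\mu\le\alpha$ such that $\Gamma(v)=\alpha\,(v-\mathrm{sat}_{[v_-,v_+]}(v))$. The function $\omega:\mathbb R\to[V_{\min},V_{\max}]$ is nondecreasing and $1$-Lipschitz, and its difference quotients on $[v_-,v_+]$ are at least $\mu$.
\end{assumption}

Voltage containment therefore always holds, and all difference quotients of $\omega+\Gamma$ are at least $\mu$. The \emph{operating band} is $[U_-,U_+]$, where $U_\pm=\omega(v_\pm)$.

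The function $\omega(v)=V^*+\Delta\tanh(v/\Delta)$ of \cite{Fast}, where $V^*\pm\Delta$ are the voltage limits, is admissible. Our $\Gamma$ replaces the smooth non-permanent leakage used there by one that vanishes exactly inside the band. The choice $\omega(v)=V^*+\mathrm{sat}_{[-\Delta,\Delta]}(v)$ with $v_\pm=\pm\Delta$ is also admissible, and then the band is all of $[V_{\min},V_{\max}]$.

\subsection{Secondary Outer-Loop Controller}
\begin{assumption}\emph{(Communication)}\label{as:com}
The DGs communicate over a fixed undirected spanning tree. Bits sent on a link arrive in order, each after a positive finite delay. The delays are otherwise arbitrary and need not be bounded.
\end{assumption}

The basic operation is a \emph{sweep}, to which every DG supplies one input bit at a time of its own. DG $i$ sends to its neighbor $j$ as soon as it has its own input and the bits of all its other neighbors. It sends the OR of these bits. It \emph{finishes} when it has its own input and the bits of all its neighbors, and its result is their OR.

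By induction on the size of the subtree, the bit from $i$ to $j$ is the OR of the inputs on $i$'s side of the link. It is sent only after those inputs have been supplied, and it is sent eventually if they all are. Hence no DG finishes before every input has been supplied, and all DGs obtain the global OR.

All DGs store the same nondecreasing sequence of positive waiting times $T_k$, for example $T_k=(k+1)T_0$. At $t=0$ they enter round $0$ with common values $\ell_0\in\mathbb R$, $s_{-1}>0$ and $b_{-1}\in\{-1,1\}$. In round $k$, DG $i$ performs four steps.
\begin{enumerate}
\item \emph{Apply.} Set $\lambda_i=\ell_k$ and run a sweep with input $0$.
\item \emph{Wait.} After finishing this sweep, wait for the time $T_k$.
\item \emph{Listen.} Remain silent until $v_i\notin(v_-,v_+)$ or a wake-up bit of this round has arrived. At that instant, send a wake-up bit to every neighbor, and \emph{vote} $1$ if $v_i\le v_-$ and $0$ otherwise.
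\item \emph{Update.} Run a sweep on the votes. Put $b_k=1$ if the result is $1$, and $b_k=-1$ otherwise. Enter round $k+1$ with
\begin{equation}\label{eq:update}
\ell_{k+1}=\ell_k+b_ks_k,\qquad
s_k=\begin{cases}\frac54s_{k-1},&b_k=b_{k-1},\\[2pt] \frac12s_{k-1},&b_k\ne b_{k-1}.\end{cases}
\end{equation}
\end{enumerate}
In a completed round, each link carries three bits in each direction, in a fixed order. A bit is therefore identified by its position in the stream. No leader, identifiers or synchronized clocks are used.

\subsection{Closed-loop DC Microgrid Dynamics}
Let $x=(I^\cG,I^\cE,V)$ and $\xi=(x,v)$. The initial state $\xi(0)$ is arbitrary. The right-hand sides of \eqref{eq:plant} and \eqref{eq:inner} are globally Lipschitz in $\xi$, and each round lasts at least $T_0$. Solutions therefore exist for all $t\ge0$.

Let $t_k$ be the time at which the last DG enters round $k$. If nobody ever votes in round $k$, the set-points remain at $\ell_k$ and $v_i\in(v_-,v_+)$ from some time on. Otherwise the wake-up bits reach every DG, all DGs vote, and the round is \emph{completed} at time $t_{k+1}$. The properties of a sweep give the following facts about a completed round.
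\begin{enumerate}
\item[(R1)] On $[t_k,t_{k+1}]$, every $\lambda_i$ equals $\ell_k$ or $\ell_{k+1}$.
\item[(R2)] Every vote is cast at or after $t_k+T_k$, and $\lambda=\ell_k\one$ from $t_k$ until the last vote.
\item[(R3)] If $b_k=1$, some DG had $v_i\le v_-$ when it voted. If $b_k=-1$, every DG had $v_i>v_-$ when it voted, and the first voter had $v_i\ge v_+$.
\end{enumerate}

\section{System Steady State and Stability Assessment}\label{sec:main}
We call a constant \emph{local} if it depends only on the following data:
\begin{itemize}
\item $V_{\max}$, $\alpha$, $\mu$, and the largest number of DGs at one bus;
\item positive lower and upper bounds on the diagonals of $L^\cG,L^\cE,C,R^\cG,G^\cte,\Lambda,\tau,\cK$;
\item a positive lower bound on the line resistances, and a bound on the entries of $I^\cte$.
\end{itemize}
Local constants do not otherwise depend on the size or topology of the MG. Assumptions~\ref{as:load}--\ref{as:com} are in force for our controller throughout.

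\subsection{Equilibrium Analysis}
We use the standard fact that a matrix with nonpositive off-diagonal entries and positive row sums, or positive column sums, has a nonnegative inverse \cite{BP}. The nodal matrix
\[
Y_N=G^\cte+\beta^{\cE\top}(R^\cE)^{-1}\beta^\cE+\beta^{\cG\top}(R^\cG)^{-1}\beta^\cG
\]
is of this kind. For constant $u$ and $p$, the steady state of \eqref{eq:plant} has $I^\cG=Yu+h$, where $h$ depends only on $p$ and
\[
Y=(R^\cG)^{-1}-(R^\cG)^{-1}\beta^\cG Y_N^{-1}\beta^{\cG\top}(R^\cG)^{-1}.
\]
Thus $Y$ is symmetric, its off-diagonal entries are nonpositive, and $Y_{ii}\le1/R_i^\cG$. Since $\beta^\cE\one=0$ and $\beta^\cG\one=\one$, we also have
$Y\one=(R^\cG)^{-1}\beta^\cG Y_N^{-1}G^\cte\one>0$.

\begin{Lemma}\emph{(Steady States)}\label{lem:eq}
For $\lambda=\ell\one$ and constant $p\in\cP$, the system \eqref{eq:plant}, \eqref{eq:inner} has a unique equilibrium $\bar\xi(\ell,p)$. It is continuous in $\ell$, and
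\begin{equation}\label{eq:slope}
\bar v_i(\ell',p)-\bar v_i(\ell,p)\ge(\ell'-\ell)/M_0\quad\text{for }\ell'\ge\ell,
\end{equation}
where $M_0=\max_i(\alpha/\cK_i+\Lambda_i/R_i^\cG)$. Define $\lambda_\pm(p)$ by
\[
\min_i\bar v_i(\lambda_-,p)=v_-,\qquad \max_i\bar v_i(\lambda_+,p)=v_+ .
\]
\begin{enumerate}
\item[(a)] A number $\ell$ is feasible if and only if $\lambda_-\le\ell\le\lambda_+$. In that case $\Lambda\bar I^\cG=\ell\one$ at $\bar\xi(\ell,p)$.
\item[(b)] At $\bar\xi(\lambda_-,p)$ we have $\max_i\Lambda_i\bar I_i^\cG=\lambda_-$. Every steady state of \eqref{eq:plant} with $u\in[U_-,U_+]^n$ has $\max_i\Lambda_iI_i^\cG\ge\lambda_-$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For a constant vector $\lambda$, equilibria correspond to solutions of
\begin{equation}\label{eq:ss}
\Gamma(v)+\cK\Lambda(Y\omega(v)+h)=\cK\lambda .
\end{equation}
These are the fixed points of $v\mapsto\mathrm{sat}_{[v_-,v_+]}(v)+\alpha^{-1}\cK(\lambda-\Lambda(Y\omega(v)+h))$. This map is continuous and bounded, so Brouwer's theorem gives a solution.

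Let $v,v'$ solve \eqref{eq:ss} for $\lambda,\lambda'$. Subtraction gives
\[
A(v'-v)=\Lambda^{-1}(\lambda'-\lambda),\qquad A=(\cK\Lambda)^{-1}D_\Gamma+YD_\omega .
\]
Here $D_\Gamma$ and $D_\omega$ are diagonal matrices of difference quotients. Their diagonal entries lie in $[0,\alpha]$ and $[0,1]$, respectively, and corresponding entries sum to at least $\mu$. The off-diagonal entries of $A$ are nonpositive. Its column sums have a positive lower bound independent of $v,v'$. Hence $A^{-1}$ is nonnegative and uniformly bounded. This proves uniqueness, continuity, and the comparison principle that $\lambda'\ge\lambda$ implies $v'\ge v$.

For $\lambda'-\lambda=(\ell'-\ell)\one\ge0$, row $i$ now gives $A_{ii}(v_i'-v_i)\ge(\ell'-\ell)/\Lambda_i$. Since $\Lambda_iA_{ii}\le M_0$, we obtain \eqref{eq:slope}. In particular, $\lambda_\pm$ are well defined.

Every $u\in[U_-,U_+]^n$ equals $\omega(v)$ for some $v\in[v_-,v_+]^n$. This $v$ solves \eqref{eq:ss} with $\lambda=\Lambda(Yu+h)$. By uniqueness, $\ell$ is feasible exactly when $\bar v(\ell,p)\in[v_-,v_+]^n$, which proves (a). If $\ell$ is the largest entry of $\Lambda(Yu+h)$, comparison gives $\bar v(\ell,p)\ge v\ge v_-\one$, so $\ell\ge\lambda_-$. Finally, at $\bar\xi(\lambda_-,p)$ we have $\Lambda_i\bar I_i^\cG=\lambda_--\Gamma(\bar v_i)/\cK_i\le\lambda_-$, with equality where $\bar v_i=v_-$.
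\end{proof}

The margin is therefore $\sigma(p)=\frac12\max\{\lambda_+-\lambda_-,0\}$. We put $z(p)=\lambda_-(p)+\sigma(p)$, which is the midpoint of the feasible interval when that interval is nonempty.

\subsection{Stability Analysis}
We first show that the inner loop needs no permanent leakage. The storage function $S$ below appears in the boundary-layer analysis of \cite{Slow}. Adding a cross term makes it strict for all gains.

\begin{Lemma}\emph{(Scalable Stability of the Inner Loop)}\label{lem:iss}
There are local constants $M\ge\max\{1,M_0\}$ and $\kappa>0$ with the following property. For all $\ell\in\mathbb R$ and $\bar p\in\cP$, all locally bounded measurable $\lambda(\cdot)$, and all $t\ge t'$, the solutions of \eqref{eq:plant}, \eqref{eq:inner} satisfy
\begin{equation}\label{eq:iss}
|\xi(t)-\bar\xi|\le Me^{-\kappa(t-t')}|\xi(t')-\bar\xi|
+M\sup_{[t',t]}\big(|\lambda-\ell\one|+|p-\bar p|\big),
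\end{equation}
where $\bar\xi=\bar\xi(\ell,\bar p)$. Moreover,
\begin{equation}\label{eq:lip}
|\bar\xi(\ell',p')-\bar\xi(\ell,p)|\le M(\sqrt n\,|\ell'-\ell|+|p'-p|),\qquad
|z(p')-z(p)|\le M^2|p'-p| .
\end{equation}
\end{Lemma}

\begin{proof}
All constants $c_j$ below are positive and local. We first bound $\bar V$. If its largest entry exceeds $V_{\max}$, no line or DG feeds that bus. The bus voltage is then at most the magnitude of its load current divided by its conductance. The same argument applies to a negative smallest entry. Thus the entries of $\bar V$ are bounded by a local constant.

Write $\tilde\Gamma=\Gamma(v)-\Gamma(\bar v)$. The deviation $\tilde x$ satisfies \eqref{eq:plant} with input $\tilde u$, conductance $G^\cte(t)$, and load current
\[
d_1=(G^\cte(t)-\bar G^\cte)\bar V+I^\cte(t)-\bar I^\cte .
\]
With $d_2=\lambda-\ell\one$, we also have $\tau\dot{\tilde v}=-\tilde\Gamma-\cK\Lambda\tilde I^\cG+\cK d_2$. Put $d=|\lambda-\ell\one|+|p-\bar p|$, so that $|d_1|+|d_2|\le c_1d$. With $Q=\mathrm{bdiag}\{L^\cG,L^\cE,C\}$, define
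\[
S=\tfrac12\tilde x^\top Q\tilde x+\sum_i\frac{\tau_i}{\cK_i\Lambda_i}\int_{\bar v_i}^{v_i}\big(\omega(r)-\omega(\bar v_i)\big)\,dr,\qquad
H=\tfrac12\tilde v^\top\tau\tilde v-\tilde v^\top L^\cG\tilde I^\cG .
\]
In $\dot S$, the incidence terms cancel, and so do the two terms $\pm\tilde u^\top\tilde I^\cG$. Since $\tilde u_i\tilde\Gamma_i\ge0$ and $|\tilde u|\le|\tilde v|$,
\[
\dot S\le-c_2|\tilde x|^2+c_3|\tilde\xi|\,d .
\]
Direct differentiation gives
\[
\dot H=-\tilde v^\top(\tilde\Gamma+\tilde u)
+\tilde v^\top\big(\beta^\cG\tilde V+(R^\cG-\cK\Lambda)\tilde I^\cG+\cK d_2\big)
+\tilde I^{\cG\top}L^\cG\tau^{-1}\big(\tilde\Gamma+\cK\Lambda\tilde I^\cG-\cK d_2\big).
\]
The first term is at most $-\mu|\tilde v|^2$. Also $|\tilde\Gamma|\le\alpha|\tilde v|$, and $\|\beta^\cG\|^2$ is the largest number of DGs at one bus. Young's inequality yields
\[
\dot H\le-\tfrac\mu2|\tilde v|^2+c_4|\tilde x|^2+c_5|\tilde\xi|\,d,\qquad
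H\ge c_6|\tilde v|^2-c_7|\tilde x|^2 .
\]
Each integral in $S$ lies in $[0,\tilde v_i^2/2]$. For a sufficiently small local $\epsilon>0$, the function $W=S+\epsilon H$ therefore satisfies
\[
c_8|\tilde\xi|^2\le W\le c_9|\tilde\xi|^2,\qquad \dot W\le-c_{10}|\tilde\xi|^2+c_{11}|\tilde\xi|\,d .
\]
Integrating the resulting linear inequality for $\sqrt W$ proves \eqref{eq:iss}, with $\kappa=c_{10}/(2c_9)$. We enlarge $M$ if necessary.

Applying \eqref{eq:iss} to the constant solution $\bar\xi(\ell',p')$ and letting $t\to\infty$ gives the first part of \eqref{eq:lip}. Together with \eqref{eq:slope}, it shows that $\lambda_\pm$ are $M^2$-Lipschitz. The same then holds for $z=\max\{\lambda_-,(\lambda_-+\lambda_+)/2\}$.
\end{proof}

\begin{assumption}\emph{(Waiting Times)}\label{as:wait}
There is an index $k_0$ with $T_{k_0}\ge T^*:=\kappa^{-1}\ln(96M^3\sqrt n)$.
\end{assumption}

This assumption holds for \emph{every} MG whenever $T_k\to\infty$. The controller then needs no knowledge of $M$, $\kappa$ or $n$. Note that $T^*$ does not depend on the margin.

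Votes are cast during transients and can be wrong. The next lemma shows that the rule \eqref{eq:update} tolerates this.

\begin{Lemma}\emph{(Search with Inexact Votes)}\label{lem:search}
Let $\ell_k,s_k,b_k$ follow \eqref{eq:update} for $k_1\le k\le K$. Suppose that real numbers $z_k$ and nonnegative numbers $\sigma,\varepsilon_k,d_k$ satisfy
\begin{align}
y_k:=b_k(z_k-\ell_k)&\ge\sigma-\varepsilon_k&&(k_1\le k\le K),\label{eq:vote}\\
4|z_{k+1}-z_k|+12\varepsilon_{k+1}&\le\tfrac14(\varepsilon_k+s_k)+d_k&&(k_1\le k<K).\label{eq:rec}
\end{align}
Then $\Psi_k=4y_k+15s_k+12\varepsilon_k$ satisfies
\begin{equation}\label{eq:psi}
\Psi_k\ge4\sigma+15s_k+8\varepsilon_k,\qquad \Psi_{k+1}\le\theta_k\Psi_k+d_k,
\end{equation}
where $\theta_k=1$ if $b_{k+1}=b_k$ and $\theta_k=4/5$ otherwise. If $\sigma>0$, then
\begin{equation}\label{eq:count}
K-k_1\le14\ln\frac{\Psi_{k_1}}{\sigma}+5\ln\frac{\Psi_{k_1}}{s_{k_1}}+19D,\qquad
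D=\sum_{k=k_1}^{K-1}\ln\Big(1+\frac{d_k}{\sigma}\Big).
\end{equation}
\end{Lemma}

\begin{proof}
The lower bound on $\Psi_k$ follows from \eqref{eq:vote}. If $b_{k+1}=b_k$, then $y_{k+1}\le y_k-s_k+|z_{k+1}-z_k|$ and $s_{k+1}=\frac54s_k$. By \eqref{eq:rec},
\[
\Psi_{k+1}\le4y_k+\big(-4+\tfrac{75}4+\tfrac14\big)s_k+\tfrac14\varepsilon_k+d_k\le\Psi_k+d_k .
\]
If $b_{k+1}=-b_k$, then $y_{k+1}\le-y_k+s_k+|z_{k+1}-z_k|$, $-y_k\le\varepsilon_k$ and $s_{k+1}=\frac12s_k$. Hence
\[
\Psi_{k+1}\le\tfrac{47}4s_k+\tfrac{17}4\varepsilon_k+d_k\le\tfrac45(15s_k+8\varepsilon_k)+d_k\le\tfrac45\Psi_k+d_k .
\]

Let $\sigma>0$. Let $r$ be the number of reversals among the $K-k_1$ transitions, let $q$ be the number of repetitions, and put $a=\ln\frac54$. Since $\theta_k\Psi_k\ge\sigma$, we have $\Psi_{k+1}\le\theta_k\Psi_k(1+d_k/\sigma)$. Therefore
\[
\ln\Psi_K\le\ln\Psi_{k_1}-ra+D .
\]
The bounds $\Psi_K\ge\sigma$ and $\Psi_K\ge s_K=2^{-r}(5/4)^qs_{k_1}$ give, respectively,
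\[
ra\le\ln(\Psi_{k_1}/\sigma)+D,\qquad (r+q)a\le r\ln2+\ln(\Psi_{k_1}/s_{k_1})+D .
\]
Substitute the first inequality into the second, and use $(\ln2)/a^2<14$ and $1/a<5$.
\end{proof}

We now connect this lemma to the physical dynamics. For a completed round $k$, write
\[
p_k=p(t_k),\quad \bar\xi_k=\bar\xi(\ell_k,p_k),\quad z_k=z(p_k),\quad e_k=|\xi(t_k)-\bar\xi_k|,
\]
and define
\[
\delta_k=\sup_{[t_k,t_{k+1}]}|p-p_k|,\qquad \varepsilon_k=M^2\big(e^{-\kappa T_k}e_k+\delta_k\big).
\]

\begin{Lemma}\emph{(Accuracy of the Votes)}\label{lem:votes}
Let Assumption~\ref{as:wait} hold. Every completed round satisfies \eqref{eq:vote} for any $\sigma\le\sigma(p_k)$. If rounds $k\ge k_0$ and $k+1$ are completed, then \eqref{eq:rec} holds with $d_k=12M^2(\delta_k+\delta_{k+1})$.
\end{Lemma}

\begin{proof}
By (R2) and \eqref{eq:iss}, $|\xi-\bar\xi_k|\le\varepsilon_k/M$ at the time of every vote. We combine this with (R3) and \eqref{eq:slope}, evaluating $\lambda_\pm$ at $p_k$.

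If $b_k=1$, then $\min_i\bar v_i\le v_-+\varepsilon_k/M$. Hence $\ell_k\le\lambda_-+\varepsilon_k=z_k-\sigma(p_k)+\varepsilon_k$. If $b_k=-1$, then $\min_i\bar v_i\ge v_--\varepsilon_k/M$ and $\max_i\bar v_i\ge v_+-\varepsilon_k/M$. Hence
\[
\ell_k\ge\max\{\lambda_-,\lambda_+\}-\varepsilon_k=z_k+\sigma(p_k)-\varepsilon_k .
\]
In both cases \eqref{eq:vote} follows.

By (R1), $|\lambda-\ell_k\one|\le\sqrt n\,s_k$ on $[t_k,t_{k+1}]$, however long the update takes. Thus \eqref{eq:iss} and \eqref{eq:lip} give
\[
e_{k+1}\le\big(\varepsilon_k/M+M\sqrt n\,s_k\big)+M(\sqrt n\,s_k+\delta_k)\le2M\sqrt n\,(\varepsilon_k+s_k+\delta_k).
\]
Since $T_{k+1}\ge T^*$,
\begin{equation}\label{eq:eps}
\varepsilon_{k+1}\le\tfrac1{48}(\varepsilon_k+s_k+\delta_k)+M^2\delta_{k+1}.
\end{equation}
Together with $|z_{k+1}-z_k|\le M^2\delta_k$, this implies \eqref{eq:rec}.
\end{proof}

\begin{Theorem}\emph{(Exact Sharing with Finite Communication)}\label{thm:conv}
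Let Assumptions~\ref{as:load}--\ref{as:wait} hold, and let the load be constant and equal to $p$ after some time. For every $\xi(0)$ and all delays, voltage containment holds at all times, and the following is true.
\begin{enumerate}
\item[(a)] If $\sigma(p)>0$, only finitely many bits are sent. There are a time $t_f$ and a feasible number $\ell$ such that $\lambda(t)=\ell\one$ and
\[
|\xi(t)-\bar\xi(\ell,p)|\le Me^{-\kappa(t-t_f)}|\xi(t_f)-\bar\xi(\ell,p)|\qquad(t\ge t_f).
\]
In particular, both objectives in \eqref{eq:obj} are met.
\item[(b)] If $\sigma(p)=0$, communication need not stop, but $\xi(t)\to\bar\xi(\lambda_-(p),p)$. The limit shares exactly if a feasible number exists. In any case, its largest per-unit current does not exceed that of any steady state with converter voltages in the operating band.
\end{enumerate}
\end{Theorem}

\begin{proof}
Containment follows from Assumption~\ref{as:inner}. Suppose first that only finitely many rounds are completed. Then finitely many bits are sent, and from some time on $\lambda=\ell\one$ and $v\in(v_-,v_+)^n$. By Lemma~\ref{lem:iss}, $\xi$ converges to $\bar\xi(\ell,p)$ with the stated estimate. Thus $\bar v\in[v_-,v_+]^n$, and $\ell\in[\lambda_-,\lambda_+]$. If $\sigma(p)=0$, this forces $\ell=\lambda_-$.

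Suppose instead that infinitely many rounds are completed. Then $t_k\to\infty$, so $\delta_k=0$ and $z_k=z(p)$ for all large $k$. Lemmas~\ref{lem:search} and~\ref{lem:votes} apply with $d_k=0$ and $\sigma=\sigma(p)$. Hence $\Psi_k$ is eventually nonincreasing, and $s_k$ is bounded. By \eqref{eq:update}, there must be infinitely many reversals, so $\Psi_k\to0$.

Since $\Psi_k\ge4\sigma(p)$, this is impossible in case (a). In case (b), \eqref{eq:psi} gives $\varepsilon_k\to0$, and $-\varepsilon_k\le y_k\le\Psi_k/4$ gives $\ell_k\to z(p)=\lambda_-$. By (R1) and \eqref{eq:iss}, $\xi(t)\to\bar\xi(\lambda_-,p)$. The properties of the limits follow from Lemma~\ref{lem:eq}.
\end{proof}

\subsection{Communication Requirements}
Let $N(t)$ be the number of rounds completed by time $t$. Up to that time, each link has carried at most $3N(t)+4$ bits in each direction. Let $B\ge1$ be an upper bound on the diameter of $\cP$ and on
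\[
s_{-1},\quad 1/s_{-1},\quad |\ell_0-z(p(0))|,\quad |\xi(0)-\bar\xi(\ell_0,p(0))| .
\]

\begin{Theorem}\emph{(Bit Budget)}\label{thm:bits}
Let Assumptions~\ref{as:load}--\ref{as:wait} hold, and suppose that $\sigma(p(\cdot))\ge\sigma$ on $[0,t]$, where $0<\sigma\le1$. Let $\eta_1,\eta_2,\dots$ be the norms of the jumps of $p$ in $(0,t]$. Then, for all delays,
\begin{equation}\label{eq:budget}
N(t)\le14\ln\frac1\sigma+N_0+38\Bigg[\sum_j\ln\Big(1+\frac{12M^2\eta_j}{\sigma}\Big)+\frac{12M^2}{\sigma}\int_0^t|\dot p|\Bigg],
\end{equation}
where $N_0=9k_0+57\ln(7nMB)$ and $\dot p$ is the derivative between jumps.
\end{Theorem}

\begin{proof}
We may assume that $N(t)>k_0$. Apply Lemmas~\ref{lem:search} and~\ref{lem:votes} with $k_1=k_0$ and $K=N(t)-1$.

The function $\varphi(\delta)=\ln(1+12M^2\delta/\sigma)$ is increasing and subadditive, and $\varphi(\delta)\le12M^2\delta/\sigma$. Thus $D\le2\sum_{k\le K}\varphi(\delta_k)$. Each $\delta_k$ is at most the variation of $p$ on $(t_k,t_{k+1}]$, and these intervals are disjoint. Hence $D$ is at most twice the bracket in \eqref{eq:budget}.

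It remains to bound the effect of the first $k_0$ rounds, in which the votes may be arbitrary. Put $\vartheta=(5/4)^{k_0}$. By \eqref{eq:update},
\[
2^{-k_0-1}/B\le s_{k_0}\le\tfrac54\vartheta B,\qquad |\ell_k-\ell_0|\le5\vartheta B\quad(k\le k_0).
\]
Use \eqref{eq:iss} about $\bar\xi_0$ on $[0,t_{k_0}]$, followed by \eqref{eq:lip}. This gives
\[
e_{k_0}\le MB+2M(5\sqrt n\,\vartheta B+B)\le13M\sqrt n\,\vartheta B .
\]
Consequently $\varepsilon_{k_0}\le14M^3\sqrt n\,\vartheta B$. Also $y_{k_0}\le B+M^2B+5\vartheta B\le7M^2\vartheta B$. Therefore $\Psi_{k_0}\le215M^3\sqrt n\,\vartheta B$, and \eqref{eq:count} yields
\[
N(t)\le k_0+1+14\ln\frac1\sigma+19\ln(215M^3\sqrt n\,\vartheta B)+5\ln(2^{k_0+1}B)+19D .
\]
The total coefficient of $k_0$ is less than $9$, and the constant term is less than $107<57\ln7$. This proves \eqref{eq:budget}.
\end{proof}

For $T_k=(k+1)T_0$ we can take $k_0\le T^*/T_0$. With $T_0$ and the local bounds fixed, $N_0=O(\ln(nB))$. For a constant load, the communication over the \emph{entire infinite horizon} is then $O(\ln(nB/\sigma))$ bits per link.

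\begin{Remark}\emph{(Sensor Errors)}\label{rem:noise}
Suppose that the vector of per-unit currents is measured with an error of norm at most $\nu\le\sigma/(4M^2)$. The error acts as a perturbation of $\lambda$ in \eqref{eq:iss}. In the proof of Lemma~\ref{lem:votes}, \eqref{eq:vote} loses $M^2\nu$ and \eqref{eq:eps} gains $\nu/48$. The numbers $\max\{\varepsilon_k-\nu,0\}$ then satisfy \eqref{eq:eps} unchanged, and \eqref{eq:vote} with $\sigma/2$. The contribution of the error to $\Psi_{k_0}$ is at most $\nu/8$, which fits within the constant $215$. Thus \eqref{eq:budget} holds with $\sigma/2$ in place of $\sigma$.

If the load becomes constant, communication therefore stops, and $u$ eventually stays in the band. By \eqref{eq:iss}, the state approaches the ball of radius $M\nu$ about $\bar\xi(\ell,p)$. Hence $|\Gamma(\bar v_i)|\le\alpha M\nu$, and the asymptotic sharing error is at most a local constant times $\nu$.
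\end{Remark}

We now turn to necessity, and allow \emph{any} deterministic causal controller on any connected communication graph. Each DG reads its own current, its own bus voltage, and the bits that it receives, with their arrival times. It produces $u_i(t)\in[V_{\min},V_{\max}]$ and sends bits. It may use a common clock, unlimited memory, and all network data except the load currents. We assume only that the closed loops are well posed and that finitely many bits are sent in bounded time. Delays are as in Assumption~\ref{as:com}.

Consider $n$ identical DGs, each at its own bus, with fixed scalar parameters $R,L,C,G,\Lambda$ and a fixed initial state. Put
\[
g=\frac{\Lambda}{1+RG},\qquad w=gG(U_+-U_-),
\]
and let the load currents range over $[0,2w/g]$. We treat two settings.
\begin{enumerate}
\item[(S1)] There are no lines, and the sensors are exact.
\item[(S2)] Lines of resistance $R^\cE$, with zero initial currents, join the buses in a connected simple graph. Each reading has an arbitrary error of magnitude at most $\nu$, for a given $\nu>0$.
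\end{enumerate}
A controller is \emph{$\sigma$-successful} if
\begin{equation}\label{eq:success}
\mathrm{dist}(u_i(t),[U_-,U_+])\to0,\qquad \limsup_{t\to\infty}|\Lambda I_i^\cG-\Lambda I_j^\cG|\le\sigma/2
\end{equation}
for all $i,j$, all delays and sensor errors, and every load profile with finitely many constant pieces, each of margin at least $\sigma$. This asks for less than exact sharing. Our controller is $\sigma$-successful in (S1) by Theorem~\ref{thm:conv}, and in (S2) for small $\nu$ by Remark~\ref{rem:noise}.

\begin{Theorem}\emph{(Lower Bound for Deterministic Controllers)}\label{thm:lower}
Let $0<8\sigma\le\eta\le w/2$. Consider (S1), or (S2) with $R^\cE$ sufficiently large. Split the DGs into two nonempty sets joined by $\chi$ communication links. For every $\sigma$-successful controller and every $m\ge1$, there is an execution in which at least
\begin{equation}\label{eq:lower}
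m\Big(\log_{4\chi}\frac{\eta}{8\sigma}-1\Big)
\end{equation}
bits pass between the two sets. In this execution the load has $m$ constant pieces, each of margin at least $\sigma$, and each load current changes by at most $\eta/g$ at each step.
\end{Theorem}

\begin{proof}
Call the two sets $\mathcal A$ and $\mathcal B$.

\emph{Step 1: a family of loads.} An isolated bus with load current $J$ has $\Lambda I^\cG=g(Gu+J)$ in steady state. Its feasible interval is $gGU_-+gJ+[0,w]$. For integers $0\le j'\le j\le\eta/(8\sigma)$, define the \emph{instance} $(j,j')$ by
\[
gJ=8j\sigma\ \text{ on }\mathcal A,\qquad gJ=8j'\sigma+w-4\sigma\ \text{ on }\mathcal B .
\]
Put $a_j=gGU_-+8j\sigma+w-2\sigma$. The intervals on $\mathcal A$ end at $a_j+2\sigma$, and those on $\mathcal B$ begin at $a_{j'}-2\sigma$. Since $\eta+4\sigma\le w$, all of them contain $[a_{j'}-2\sigma,a_{j'}+2\sigma]$. Every instance thus has margin at least $2\sigma$ in (S1).

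\emph{Step 2: reduction of (S2) to isolated buses.} Prescribe the current $\ell/\Lambda$ at every DG. The required converter voltages are
\[
u=(R\ell/\Lambda)\one+\big(G\,\mathbb I+\beta^{\cE\top}\beta^\cE/R^\cE\big)^{-1}\big((\ell/\Lambda)\one-I^\cte\big).
\]
As $R^\cE\to\infty$, they converge to the isolated values, which lie strictly inside the band for $\ell=a_{j'}\pm\sigma$. Hence all of the finitely many instances have margin at least $\sigma$ when $R^\cE$ is large.

Next, drive the connected and the isolated systems with the same $u$ and the same loads. Each isolated bus is a stable linear system with bounded inputs, so its voltage is bounded by a constant $\hat V$. An additional current injection bounded by $a$ changes its current and voltage by at most $\gamma a$, for a constant $\gamma$. The supremum $\iota$ of the line currents over any finite horizon therefore satisfies $\iota\le2(\hat V+\gamma n\iota)/R^\cE$. Thus $\iota\le4\hat V/R^\cE$ once $R^\cE\ge4\gamma n$.

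For large $R^\cE$, the readings of the two systems consequently differ by at most $\nu$, and their per-unit currents by at most $\sigma/4$. These bounds are uniform in time and in the controller. We choose the sensor errors so that the DGs read the isolated system. In both settings, it now suffices to treat isolated buses for which \eqref{eq:success} holds in every instance with $\sigma$ in place of $\sigma/2$.

\emph{Step 3: removing timing information.} Fix a finite history up to a time $t^0$, which is empty for the first piece of the load. Continue it with each diagonal instance $(j,j)$. Bits inside $\mathcal A$ or inside $\mathcal B$ have delay $1$. Bits between the two sets are delivered at times $t^1<t^2<\cdots$, which we choose in common for all diagonal instances.

Suppose that $t^1,\dots,t^{r-1}$ have been chosen. Call an instance \emph{live} if, without further deliveries between the sets, such a bit is or eventually becomes pending. There are finitely many instances. We can therefore choose $t^r>t^{r-1}+1$ so late that every live instance has a pending bit sent before $t^r$. At $t^r$, deliver the oldest pending bit in each live instance, breaking ties consistently with the order on each link.

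An instance that is not live never becomes live again, and every bit is eventually delivered. Each instance thus has a finite or infinite \emph{transcript}. Its $r$th symbol records the link, the direction and the value of the bit delivered at $t^r$. There are $4\chi$ possible symbols.

\emph{Step 4: finite transcripts are distinct.} Suppose that $(j,j)$ and $(j',j')$, with $j>j'$, have the same finite transcript. Apply these deliveries to the instance $(j,j')$. The set $\mathcal A$ has the same loads and the same timed inputs as in $(j,j)$. It therefore produces the same voltages and sends the same bits. Likewise, $\mathcal B$ behaves as in $(j',j')$. This is a valid execution of $(j,j')$.

Let $X_{\mathcal A}(t)$ and $X_{\mathcal B}(t)$ be the time averages over $[0,t]$ of the per-unit current of one fixed DG from each set. Since the states are bounded, time averages satisfy the steady-state relation of Step 1 up to $o(1)$. In a diagonal instance $(j,j)$, the first condition in \eqref{eq:success} gives
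\[
\limsup X_{\mathcal A}\le a_j+2\sigma,\qquad \liminf X_{\mathcal B}\ge a_j-2\sigma .
\]
The sharing condition then gives $\liminf X_{\mathcal A}\ge a_j-3\sigma$ and $\limsup X_{\mathcal B}\le a_j+3\sigma$. In the execution of $(j,j')$ we obtain
\[
\liminf(X_{\mathcal A}-X_{\mathcal B})\ge a_j-a_{j'}-6\sigma\ge2\sigma ,
\]
which contradicts the sharing condition.

\emph{Step 5: counting.} There are more than $\eta/(8\sigma)$ diagonal instances, and fewer than $(4\chi)^{b+1}$ words of length at most $b$. Some transcript, possibly an infinite one, therefore has more than $\log_{4\chi}(\eta/(8\sigma))-1$ symbols. Follow that execution until this many bits have been delivered, and use the result as the history for the next piece. Repeating the construction $m$ times proves \eqref{eq:lower}. Two diagonal instances differ by at most $\eta/g$ in each load current.
\end{proof}

On a tree, every link is a cut with $\chi=1$. The constant $M$ does not depend on an upper bound for $R^\cE$, so it is uniform over the MGs of Theorem~\ref{thm:lower}. Taking $\eta=w/2$ and letting $\sigma\to0$, Theorems~\ref{thm:bits} and~\ref{thm:lower} show that the optimal worst-case cost of $m$ load levels on this family is
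\[
\Theta\big(m\log(1/\sigma)\big)\ \text{bits per link}.
\]
For $\eta\ge64\sigma$, they also show that the worst-case cost per load step has order $\log(\eta/\sigma)$. Some restriction such as (S1) or (S2) is natural, because converters can otherwise signal through the power lines themselves \cite{PowerTalk}.

\subsection{Practical Guidelines}
\begin{Remark}\emph{(Waiting Times)}
Growing waiting times create the necessary separation between the loops without any data, but they slow down later searches. If the local bounds and an upper bound on $n$ are known, a constant $T_k\ge T^*$ can be used instead. Then $k_0=0$, and the same waiting time serves every margin.
\end{Remark}

\begin{Remark}\emph{(Packet Drops and Plug-and-Play)}
With acknowledgments and retransmissions, a dropped packet only lengthens a delay, provided that every bit eventually gets through. Our counts refer to the payload and exclude this overhead. Theorem~\ref{thm:conv} allows any physical initial state and any common initial values of the outer loop. It therefore applies again after an electrical reconfiguration, once the DGs have a spanning tree and restart a round from common values.
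\end{Remark}

\begin{Remark}\emph{(Performance under Varying Loads)}
Call the outer loop \emph{idle} when all DGs are listening in the same round and none has voted. On an idle interval of round $k$ the leakage is zero. Integrating \eqref{eq:inner} over this interval gives
\[
\Big|\int(\Lambda_iI_i^\cG-\ell_k)\,dt\Big|\le\tau_i(v_+-v_-)/\cK_i ,
\]
whatever its length and however the load varies. If the delays are at most $h_0$ and the tree has diameter $D_0$, the two sweeps and the wake-up each take at most $D_0h_0$. Each interval $[t_k,t_{k+1}]$ then contains at most $T_k+3D_0h_0$ of non-idle time.
\end{Remark}

\section{Case Study}\label{sec:case}
The following hand calculation illustrates the size of the margin. It assumes that all votes agree with their steady-state values, and it is not a simulation.

Take the four DGs of \cite{Fast}, with ratings $12,4,8,8$\,A and resistances $0.075$, $0.06$, $0.0825$, $0.09\,\Omega$. Lump their loads at a single bus, so that $G^\cte=0.125$\,S and $I^\cte=4$\,A. Use hard saturation with the band $[45.6,50.4]$\,V. Exact sharing at level $\ell$ requires
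\[
u_i=(256+R_i^\cG I_i^{\mathrm{rated}})\,\ell-32 .
\]
The feasible interval is approximately $[0.3028,0.3207]$, so $\sigma\approx0.009$. Starting from $\ell_0=s_{-1}=\frac12$ and $b_{-1}=1$, the set-points are $\frac12,\frac14,\frac38,\frac5{16}$. The last one is feasible. Communication ends after three rounds and ten bits per link in each direction.

Now disconnect the largest DG, which is the event that degrades sharing most in Case Study 1.3 of \cite{Fast}. The feasible interval becomes approximately $[0.4843,0.5127]$. The next set-points are approximately $0.3438$, $0.3828$, $0.4316$ and $0.4927$. Twelve further bits per link and direction thus restore convergence to exact sharing.

\section{Conclusion and Future Work}\label{sec:conc}
For DC microgrids with strictly feasible constant ZI-loads and a positive conductance at every bus, exact current sharing under voltage containment needs only finitely many bits. The number is logarithmic in the inverse sharing margin, and this order cannot be improved by deterministic controllers in the worst case. The nested inner loop is sufficient for this purpose with any positive gains and without permanent leakage. Delays and recovered packet drops affect the time needed, but neither convergence nor the bound on the payload.

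These results concern a new outer loop, and make no claim about the consensus loop of \cite{Fast}. Convergence is global, but the exponential estimate applies only after the last update, since unbounded delays allow no uniform settling time. The protocol also relies on a spanning tree and on uncorrupted common digital variables. The upper and lower bounds match in order only, and the lower bound uses open or weak lines. The sharp constants, tree-free protocols with the same bit budget, and constant-power loads remain open.

\end{document}
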